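\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mbf}{\mathbf}
\newcommand{\A}{\mathbf A}
\newcommand{\I}{\mathbf I}
\newcommand{\bH}{\mathbf H}
\newcommand{\bS}{\mathbf S}
\newcommand{\bT}{\mathbf T}
\newcommand{\W}{\mathbf W}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\newcommand{\bd}{\mathbf d}
\newcommand{\e}{\mathbf e}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\w}{\mathbf w}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\xs}{\mathbf x_\star^0}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\rmf}{{\rm F}}
\DeclareMathOperator{\ran}{range}

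\title{Anchored extended block iterative algorithms with optimal
dimension-free rates for consistent and inconsistent linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Du and Sun proved that their extended block row sampling algorithm converges
linearly in the mean square sense for every linear system. Their estimate gives
no error reduction until the number of iterations is comparable to a squared
scaled condition number. We construct a pseudoinverse-free modification that
keeps their linear rate, at the cost of an arbitrarily small proportion of
additional samples, and also has mean square error $O(k^{-2s/(s+2)})$ under a
source condition of order $0<s\leq 2$. The constant in this bound is independent
of the dimensions, the smallest singular value and the least squares residual.
The exponent is twice the one known for row sampling alone. We prove that it is
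optimal among all algorithms that read $O(k)$ rows and columns, including
adaptive ones. We also prove that a modification is necessary: the randomized
extended Kaczmarz algorithm has no uniform rate under any source condition, and
no tuning of its two stepsizes gives more than $k^{-s/(s+1)}$.
\end{abstract}

\section{Introduction}

Consider a linear system
\begin{equation}\label{lin}
\A\x=\bb,\qquad \mbf 0\neq\A\in\R^{m\times n},\quad \bb\in\R^m,
\end{equation}
which may be rank-deficient and inconsistent. The randomized Kaczmarz algorithm
\cite{SV} solves consistent systems using one row per step. The randomized
extended Kaczmarz (REK) algorithm \cite{ZF} handles inconsistency by using one
column as well. Du and Sun \cite{DS} generalized it to the extended block row
sampling iterative (EBRSI) algorithm
\begin{equation}\label{ebrsi}
\z^k=\z^{k-1}-\alpha_{\rm c}\A\bT\bT^\top\A^\top\z^{k-1},\qquad
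\x^k=\x^{k-1}-\alpha_{\rm r}\A^\top\bS\bS^\top(\A\x^{k-1}-\bb+\z^k).
\end{equation}
Here $\x^0\in\R^n$, $\z^0\in\bb+\ran(\A)$, and each step draws independent
random matrices with $\E[\bS\bS^\top]=\I$ and $\E[\bT\bT^\top]=\I$. Let
\[
\xs=\A^\dag\bb+(\I-\A^\dag\A)\x^0
\]
be the least squares solution nearest to $\x^0$. Suppose that
$\|\A^\top\bS\|^2$ and $\|\A\bT\|^2$ are bounded, and let $\lambda_{\max}$ be
their least common upper bound. With its best stepsizes, the main theorem of
\cite{DS} gives, for every $\varepsilon>0$,
\begin{equation}\label{old}
\E\|\x^k-\xs\|^2\leq C_\varepsilon(1+\varepsilon)^k
\left(1-\frac{\sigma_{\min}^2(\A)}{\lambda_{\max}}\right)^k ,
\end{equation}
where $C_\varepsilon$ also depends on the initial errors.

The factor $C_\varepsilon(1+\varepsilon)^k$ can be replaced by $O(k)$ for REK
\cite{Du} and for a general extended method with adaptive stepsizes
\cite{ZHSX}. Momentum variants are studied in \cite{LW,HX,ZHSX}, and
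\cite{XQH} obtains an accelerated linear rate for arbitrary systems through
variance reduction. All these linear rates degenerate as
$\sigma_{\min}(\A)\to0$. This happens even if the solution lies along the
dominant singular vectors. For a large ill-conditioned system, they may
therefore give no error reduction within any affordable number of steps.

Estimates that are free of $m$, $n$ and $\sigma_{\min}(\A)$ are known in two
settings. For consistent systems, Derezi\'nski and Dong \cite{DD} proved that
the last randomized Kaczmarz iterate has mean square residual $O(1/k)$. Griebel
and Oswald \cite{GO1} obtained mean square error $O(k^{-s})$, under a source
condition of order $s\leq1$, by shrinking the iterates. For inconsistent
systems, results on online regression show that row sampling with small
stepsizes gives $O(k^{-s/(s+2)})$, with a constant that grows with the least
squares residual \cite{YP,TY,GO2}. We know of no earlier determination of the
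best such rate when rows and columns are both available. In this paper we
determine that rate, and attain it together with the linear rate in
(\ref{old}) by a single algorithm.

We replace the boundedness assumption of \cite{DS} by a moment assumption.
Throughout, $\E[\bS\bS^\top]=\I$, $\E[\bT\bT^\top]=\I$, and $L$ is a number
such that
\begin{equation}\label{moment}
\E\|\A^\top\bS\bS^\top\w\|^2\leq L\|\w\|^2,\quad
\E\|\A\bT\bT^\top\e\|^2\leq L\|\e\|^2
\quad\mbox{for all }\w\in\ran(\A),\ \e\in\ran(\A^\top).
\end{equation}
One may always take $L=\lambda_{\max}$ if this is finite, because
$\|\A^\top\bS\bS^\top\w\|^2\leq\lambda_{\max}\|\bS^\top\w\|^2$, and likewise
for $\bT$. Jensen's inequality gives $L\geq\|\A\|^2$. Let $\sigma_i$ be the
nonzero singular values of $\A$, with right singular vectors $\bv_i$. For
$\nu\geq0$ and $\e\in\ran(\A^\top)$, put
\[
\eta=1-\frac{\sigma_{\min}^2(\A)}{L},\qquad
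\|\e\|_{[\nu]}^2=\sum_i\Big(\frac{L}{\sigma_i^2}\Big)^{\nu}(\bv_i^\top\e)^2,
\qquad
R_\nu=\max\{\|\x^0-\xs\|_{[\nu]},\|\A^\dag\z^0\|_{[\nu]}\}.
\]
These norms are nondecreasing in $\nu$, and $\nu=0$ gives the Euclidean norm.
For the usual start $\x^0=\mbf0$, $\z^0=\bb$ we have
$R_\nu=\|\A^\dag\bb\|_{[\nu]}$. A bound on this number is the classical source
condition of order $\nu$ \cite{EHN}.

{\it Main theoretical results}. The upper bounds below make no assumption on
the shape, rank or consistency of (\ref{lin}).
\begin{itemize}
\item[(1)] Fix $0<s\leq2$ and $0<\varepsilon\leq1$. Algorithm 2 uses
$(1+O(\varepsilon))k+O(1)$ samples of each of $\bS$ and $\bT$ and does not need
$\sigma_{\min}(\A)$. Its output satisfies
\begin{equation}\label{new}
\E\|\widehat\x-\xs\|^2\leq C(\varepsilon)\,k^{-2\nu/(s+2)}
\min\{1,k^5\eta^k\}\,R_\nu^2\qquad\mbox{for all }0\leq\nu\leq s,
\end{equation}
where $C(\varepsilon)$ depends only on $\varepsilon$ (Theorem \ref{main}). The
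case $\nu=0$ gives the linear rate of (\ref{old}). The case $\nu=s$ gives the
uniform rate $k^{-2s/(s+2)}$.
\item[(2)] No algorithm that reads $O(k)$ rows and columns has a better uniform
rate. For $s\geq2$ the optimal rate is $1/k$ (Theorem \ref{lower}).
\item[(3)] The iteration (\ref{ebrsi}) does not satisfy (\ref{new}). With REK
sampling and fixed relaxation parameters, its worst-case error does not tend to
zero. With parameters tuned to $k$, that error is at least of order
$k^{-s/(s+1)}$ (Theorem \ref{stall}).
\end{itemize}

{\it Organization of the paper}. Section 2 introduces an anchored iteration and
proves its uniform rate. Section 3 adds a computable test that restores linear
convergence. Section 4 contains the lower bounds, and Section 5 concludes.

{\it Notation}. We write $[m]=\{1,\ldots,m\}$. The symbol $\|\cdot\|$ is the
Euclidean or spectral norm, and $\|\cdot\|_\rmf$ is the Frobenius norm. The
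$i$th row, $j$th column, pseudoinverse and smallest nonzero singular value of
$\A$ are $\A_{i,:}$, $\A_{:,j}$, $\A^\dag$ and $\sigma_{\min}(\A)$. For a
random vector, $\|\bu\|_\E=(\E\|\bu\|^2)^{1/2}$. Our algorithms are built from
the column step and the row step
\[
\mathcal C(\z)=\z-\frac1L\A\bT\bT^\top\A^\top\z,\qquad
\mathcal R_\alpha(\x;\z)=\x-\frac\alpha L\A^\top\bS\bS^\top(\A\x-\bb+\z).
\]
Each evaluation uses a new independent sample. We put
$\z_\star=(\I-\A\A^\dag)\bb$ and $\bd=\A^\dag\z^0$, and denote the errors of
iterates $\x$ and $\z$ by $\e=\x-\xs$ and $\w=\z-\z_\star$. Then
\[
\w^0=\A\bd,\qquad \A^\top\z=\A^\top\w,\qquad \A\x-\bb+\z=\A\e+\w .
\]
All updates below preserve $\e\in\ran(\A^\top)$ and $\w\in\ran(\A)$.

{\it Preliminary}. Dividing $\A$, $\bb$ and $\z^0$ by $\sqrt L$ changes neither
the $\x$-iterates nor $\bd$, $\eta$ and $R_\nu$. Hence \emph{in the proofs of
Sections 2 and 3 we take $L=1$}, so that $\|\A\|\leq1$. The following one-step
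estimates are standard.

\begin{lemma}\label{one}
Let $L=1$, $\e\in\ran(\A^\top)$ and $\w\in\ran(\A)$. Then
\begin{align}
\E\|\w-\A\bT\bT^\top\A^\top\w\|^2&\leq\|\w\|^2-\|\A^\top\w\|^2
\leq\eta\|\w\|^2,\label{onec}\\
\E\|\e-\A^\top\bS\bS^\top(\A\e+\w)\|^2&\leq\|\e\|^2-\|\A\e\|^2+\|\w\|^2
\leq\eta\|\e\|^2+\|\w\|^2.\label{oner}
\end{align}
\end{lemma}
\begin{proof}
By (\ref{moment}), the left sides are at most
$\|\w\|^2-2\|\A^\top\w\|^2+\|\A^\top\w\|^2$ and
$\|\e\|^2-2(\A\e)^\top(\A\e+\w)+\|\A\e+\w\|^2$, respectively. These equal the
middle expressions. The last inequalities follow from the range conditions.
\end{proof}

\section{The anchored extended block row sampling algorithm}

We pull both sequences in (\ref{ebrsi}) toward their initial values with weight
$1/(k+1)$. Such anchoring goes back to Halpern \cite{Hal}. Griebel and Oswald
\cite{GO1,GO2} used the same weights for a single randomized sequence.

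\begin{center}
\begin{tabular*}{150mm}{l}
\toprule {\bf Algorithm 1:} Anchored EBRSI($p$)\\ \midrule
\qquad Choose $\x^0\in\R^n$, $\z^0\in\bb+\ran(\A)$ and $0\leq p\leq1/2$\\
\qquad {\bf for} $k=1,2,\ldots$ {\bf do}\\
\qquad\qquad $\z^k=\big(\z^0+k\,\mathcal C(\z^{k-1})\big)/(k+1)$\\
\qquad\qquad $\x^k=\big(\x^0+k\,\mathcal R_{\alpha_k}(\x^{k-1};\z^k)\big)/(k+1)$,
where $\alpha_k=k^{-p}$\\
\qquad {\bf end for}\\ \bottomrule
\end{tabular*}
\end{center}

The first estimate in the next lemma is of the type proved in \cite{GO1}. The
second says that $\A^\top\w^k$ is on average of order $1/k$, although $\w^k$
may be of order $1/\sqrt k$. The mean of a row step depends on $\w^k$ only
through $\A^\top\w^k$, so the second estimate controls the bias that the column
sequence passes to the row sequence.

\begin{lemma}\label{col}
Let $L=1$. For $k\geq1$, Algorithm 1 satisfies
\[
\E\|\w^k\|^2\leq\frac{\|\bd\|^2}{k+1},\qquad
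\sum_{j=1}^kj\,\|\A^\top\w^j\|_\E\leq3k\|\bd\|.
\]
\end{lemma}
\begin{proof}
Put $\W_j=(j+1)\w^j$ and $\bd'=(\I-\A^\top\A)\bd$. Then $\W_0=\A\bd$ and
\[
\W_j=\A\bd+(\I-\A\bT\bT^\top\A^\top)\W_{j-1}.
\]
By (\ref{onec}),
\begin{align*}
\E\big[\|\W_j\|^2\,\big|\,\W_{j-1}\big]
&\leq\|\W_{j-1}\|^2-\|\A^\top\W_{j-1}\|^2+2(\bd')^\top\A^\top\W_{j-1}+\|\A\bd\|^2\\
&=\|\W_{j-1}\|^2-\|\A^\top\W_{j-1}-\bd'\|^2+\|\bd'\|^2+\|\A\bd\|^2 .
\end{align*}
Since $(1-\lambda)^2+\lambda\leq1$ on $[0,1]$, we have
$\|\bd'\|^2+\|\A\bd\|^2\leq\|\bd\|^2$. Summation gives
\[
\E\|\W_k\|^2+\sum_{j=0}^{k-1}\E\|\A^\top\W_j-\bd'\|^2\leq(k+1)\|\bd\|^2 .
\]
This proves the first estimate. Using it with $k+1$ in place of $k$, together
with the Cauchy--Schwarz inequality, we get
\[
\sum_{j=1}^k\|\A^\top\W_j\|_\E\leq k\|\bd'\|+\sqrt{k(k+2)}\,\|\bd\|
\leq3k\|\bd\|.\qedhere
\]
\end{proof}

\begin{theorem}\label{anch}
For $0\leq\nu\leq1/(1-p)$ and $k\geq1$, Algorithm 1 satisfies
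\begin{equation}\label{anch1}
\|\x^k-\xs\|_\E\leq(1+\sqrt2)\,k^{-(1-p)\nu/2}\|\x^0-\xs\|_{[\nu]}
+(6+\sqrt2)\,k^{-p}\|\A^\dag\z^0\|.
\end{equation}
In particular, if $0\leq\nu\leq s\leq2$ and $p=s/(s+2)$, then
\begin{equation}\label{anch2}
\E\|\x^k-\xs\|^2\leq100\,k^{-2\nu/(s+2)}R_\nu^2 .
\end{equation}
\end{theorem}
\begin{proof}
Write $\bH=\A^\top\A$. We split $(j+1)\e^j=\mbf g_j+\bu_j$, where the
deterministic part is defined by
\[
\mbf g_0=\e^0,\qquad \mbf g_j=\e^0+(\I-\alpha_j\bH)\mbf g_{j-1}.
\]
The update for $\x^j$ reads
$(j+1)\e^j=\e^0+j\e^{j-1}-\alpha_j\A^\top\bS\bS^\top(j\A\e^{j-1}+j\w^j)$.
Thus $\bu_0=\mbf0$ and, with $\mbf h_j=\A\mbf g_{j-1}+j\w^j\in\ran(\A)$,
\begin{equation}\label{urec}
\bu_j+j\alpha_j\A^\top\w^j=(\I-\alpha_j\bH)\bu_{j-1}
-\alpha_j\A^\top(\bS\bS^\top-\I)(\A\bu_{j-1}+\mbf h_j).
\end{equation}
Condition on $\bu_{j-1}$ and $\w^j$. The last term of (\ref{urec}) then has
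mean zero. For $\y\in\ran(\A)$, (\ref{moment}) gives
$\E\|\A^\top(\bS\bS^\top-\I)\y\|^2\leq\|\y\|^2-\|\A^\top\y\|^2$. Hence the
conditional second moment of (\ref{urec}) is at most
\begin{align*}
&\|(\I-\alpha_j\bH)\bu_{j-1}\|^2
+2\alpha_j^2\big(\|\A\bu_{j-1}\|^2-\|\bH\bu_{j-1}\|^2+\|\mbf h_j\|^2\big)\\
&\qquad=\|\bu_{j-1}\|^2-2\alpha_j(1-\alpha_j)\|\A\bu_{j-1}\|^2
-\alpha_j^2\|\bH\bu_{j-1}\|^2+2\alpha_j^2\|\mbf h_j\|^2 .
\end{align*}
As $\alpha_j\leq1$, it follows that
\[
\|\bu_j\|_\E\leq\big(\|\bu_{j-1}\|_\E^2+2\alpha_j^2\|\mbf h_j\|_\E^2\big)^{1/2}
+j\alpha_j\|\A^\top\w^j\|_\E .
\]
For $a,b,c\geq0$ we have $((a+b)^2+c)^{1/2}\leq(a^2+c)^{1/2}+b$. Induction,
followed by Minkowski's inequality for the two parts of $\mbf h_j$, therefore
yields
\begin{equation}\label{three}
\|\bu_k\|_\E\leq
\Big(2\sum_{j=1}^k\alpha_j^2\|\A\mbf g_{j-1}\|^2\Big)^{1/2}
+\Big(2\sum_{j=1}^kj^2\alpha_j^2\|\w^j\|_\E^2\Big)^{1/2}
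+\sum_{j=1}^kj\alpha_j\|\A^\top\w^j\|_\E .
\end{equation}
By Lemma \ref{col} and $p\leq1/2$, the second term is at most
\[
\Big(2\sum_{j=1}^kj^{1-2p}\Big)^{1/2}\|\bd\|\leq\sqrt2\,k^{1-p}\|\bd\|.
\]
The sequence $\alpha_j$ is nonincreasing. Summation by parts and Lemma
\ref{col} thus bound the third term by
$3\|\bd\|\sum_{j\leq k}\alpha_j\leq6k^{1-p}\|\bd\|$.

It remains to estimate the terms containing $\mbf g_j$. We have
$\mbf g_j=g_j(\bH)\e^0$, where $g_0=1$ and
$g_j(\lambda)=1+(1-\alpha_j\lambda)g_{j-1}(\lambda)$. Fix $0<\lambda\leq1$.
Clearly $0\leq g_j(\lambda)\leq j+1$. If $\alpha_j\lambda g_{j-1}(\lambda)\leq1$,
as holds for $j=1$, then
\[
\alpha_{j+1}\lambda g_j(\lambda)\leq\alpha_j\lambda g_j(\lambda)
\leq\alpha_j\lambda+(1-\alpha_j\lambda)=1.
\]
So these inequalities hold for all $j\geq1$. Since $\nu\leq2$,
\[
\frac{g_k(\lambda)}{k+1}\leq\min\Big\{1,\frac1{k^{1-p}\lambda}\Big\}
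\leq(k^{1-p}\lambda)^{-\nu/2},
\quad\mbox{and so}\quad
\frac{\|\mbf g_k\|}{k+1}\leq k^{-(1-p)\nu/2}\|\e^0\|_{[\nu]}.
\]
Next let $\tau=\max\{1-\nu,0\}$. For $j\leq k$,
\[
\alpha_j^2\lambda^{1+\nu}g_{j-1}(\lambda)^2
\leq\lambda^{\nu-1}\min\{1,k^{1-p}\lambda\}^2
\leq\lambda^{\nu-1}(k^{1-p}\lambda)^\tau\leq k^{(1-p)\tau}.
\]
The assumption on $\nu$ gives $1+(1-p)\tau\leq2-(1-p)\nu$. Hence the first term
of (\ref{three}) is at most $\sqrt2\,k^{1-(1-p)\nu/2}\|\e^0\|_{[\nu]}$. Inserting
these bounds in $\|\e^k\|_\E\leq(\|\mbf g_k\|+\|\bu_k\|_\E)/(k+1)$ proves
(\ref{anch1}).

For $p=s/(s+2)$ we have $\nu\leq s\leq1/(1-p)$ and
$(1-p)\nu/2=\nu/(s+2)\leq p$. Now (\ref{anch2}) follows from
$(7+2\sqrt2)^2<100$.
\end{proof}

\begin{remark}\label{cons}
If (\ref{lin}) is known to be consistent, we may take $\z^0=\mbf0$ and $p=0$.
The last term of (\ref{anch1}) then vanishes, and we recover the mean square
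rate $k^{-\nu}$, $\nu\leq1$, of \cite{GO1}.
\end{remark}

For the least squares objective, no source condition is needed.

\begin{theorem}\label{loss}
Let $p=0$ and $\overline\x^k=\frac2{k(k+1)}\sum_{j=1}^kj\,\x^{j-1}$. Then
\[
\E\|\A\overline\x^k-\bb\|^2-\min_\x\|\A\x-\bb\|^2\leq\frac{4LR_0^2}k .
\]
\end{theorem}
\begin{proof}
Convexity of $\|\cdot\|^2$, (\ref{oner}) and Lemma \ref{col} give
\[
(j+1)\E\|\e^j\|^2\leq\|\e^0\|^2+j\,\E\|\e^{j-1}\|^2-j\,\E\|\A\e^{j-1}\|^2+\|\bd\|^2 .
\]
Summing, we obtain $\sum_{j=1}^kj\,\E\|\A\e^{j-1}\|^2\leq2(k+1)R_0^2$. The left
side of the claim equals $\E\|\A(\overline\x^k-\xs)\|^2$, so convexity
completes the proof.
\end{proof}

\section{The switching extended block row sampling algorithm}

Anchoring prevents linear convergence. To recover it, we first run the column
iteration without an anchor and test the result. If the test is passed, row
steps of full length are safe. Otherwise we use Algorithm 1.

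\begin{center}
\begin{tabular*}{150mm}{l}
\toprule {\bf Algorithm 2:} Switching EBRSI($k,K,s$)\\ \midrule
\quad Choose $\x^0\in\R^n$, $\z^0\in\bb+\ran(\A)$, integers $2\leq K\leq k$, and $0<s\leq2$\\
\quad Set $\z=\z^0$, repeat $\z\leftarrow\mathcal C(\z)$ $k$ times, and set $\y=\z^0-\z$\\
\quad Draw new independent samples $\bT_1,\ldots,\bT_K$\\
\quad {\bf if} (a) $|\y^\top\z|\leq K^{-2}\|\y\|^2$ and
(b) $\max_j\|\A\bT_j\bT_j^\top\A^\top\z\|\leq K^{-2}L\|\y\|$ {\bf then}\\
\quad\qquad Set $\x=\x^0$\\
\quad\qquad For $j=1,\ldots,K$, update $\x\leftarrow\big(\x^0+j\,\mathcal R_1(\x;\z)\big)/(j+1)$\\
\quad\qquad Repeat $\x\leftarrow\mathcal R_1(\x;\z)$ $k$ times, and return $\widehat\x=\x$\\
\quad {\bf else}\\
\quad\qquad Run Algorithm 1 from $(\x^0,\z^0)$ with $p=s/(s+2)$, and return $\widehat\x=\x^K$\\
\quad {\bf end if}\\ \bottomrule
\end{tabular*}
\end{center}

Algorithm 2 uses at most $k+K$ samples of $\bS$ and $k+2K$ samples of $\bT$,
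and keeps a fixed number of vectors. Condition (a) asks that the residual $\z$
be nearly orthogonal to the approximant $\y$. Exact orthogonality of this kind
underlies Petrova's rescaled greedy algorithm \cite{Pet}.

The next lemma shows that failure of the test is exponentially unlikely as $k$
grows. It also shows that the column error on passing is smaller by a factor
$K^{-t}$ than the bound that Lemma \ref{col} gives after $K$ steps.

\begin{lemma}\label{test}
Let $L=1$, let $\w=\z-\z_\star$ be the error of the tested vector, and let
$\mathcal P$ be the event that {\rm(a)} and {\rm(b)} hold. For $0\leq t\leq1$,
\[
\PP(\mathcal P^c)\leq4K^5\eta^k,\qquad
\E\big[\|\w\|^21_{\mathcal P}\big]\leq16K^{-1-t}\|\bd\|_{[t]}^2 .
\]
\end{lemma}
\begin{proof}
Put $\delta=K^{-2}\leq1/4$. We have $\y=\w^0-\w\in\ran(\A)$, so
$\y^\top\z=\y^\top\w$. If $\w^0=\mbf0$, then $\w=\y=\mbf0$ and both claims are
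trivial. Assume $\w^0\neq\mbf0$.

Suppose that $\|\w\|\leq\delta\|\w^0\|/2$. Then $\|\y\|\geq\|\w^0\|/2$, and (a)
holds. Markov's inequality, (\ref{moment}) and a union bound give
\[
\PP(\mathcal P^c\,|\,\z)\leq\frac{K\|\A^\top\w\|^2}{\delta^2\|\y\|^2}
\leq\frac{4K^5\|\w\|^2}{\|\w^0\|^2}.
\]
If $\|\w\|>\delta\|\w^0\|/2$, the last expression exceeds one and is still an
upper bound. The first claim follows, since
$\E\|\w\|^2\leq\eta^k\|\w^0\|^2$ by (\ref{onec}).

For the second claim put $R=\|\bd\|_{[t]}\geq\|\w^0\|$. It suffices to show,
for each value of $\z$, that
\begin{equation}\label{pointwise}
\|\w\|^2\,\PP(\mathcal P\,|\,\z)\leq16K^{-1-t}R^2 .
\end{equation}
This is clear if (a) fails or $\|\w\|\leq4R/K$. So assume (a) and
$\|\w\|>4R/K$. From
\[
\|\y\|^2=\y^\top\w^0-\y^\top\w\leq R\|\y\|+\delta\|\y\|^2
\]
we get $\|\y\|\leq2R$.

Let $\pi$ be the probability that one sample $\bT$ satisfies
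$\|\A\bT\bT^\top\A^\top\w\|>\delta\|\y\|$. Then
$\PP(\mathcal P\,|\,\z)=(1-\pi)^K$. Put $X=\|\A\A^\top\w\|$. We split
$\A\A^\top\w=\E[\A\bT\bT^\top\A^\top\w]$ according to this event, and use the
Cauchy--Schwarz inequality and (\ref{moment}):
\[
X\leq\delta\|\y\|+\sqrt\pi\,\|\A^\top\w\|
\leq2\delta R+\sqrt{\pi\|\w\|X}\leq2\delta R+\tfrac12\pi\|\w\|+\tfrac12X .
\]
Thus $X\leq4\delta R+\pi\|\w\|\leq(\pi+1/K)\|\w\|$. Let $w_i$ be the
coordinates of $\w$ along the left singular vectors. The Cauchy--Schwarz and
H\"older inequalities give
\[
\w^\top\A\bd\leq R\Big(\sum_i\sigma_i^{2+2t}w_i^2\Big)^{1/2}
\leq R\|\w\|^{(1-t)/2}X^{(1+t)/2}\leq R\|\w\|(\pi+1/K)^{(1+t)/2}.
\]
On the other hand, $\|\w\|^2=\w^\top\A\bd-\w^\top\y$, and
$|\w^\top\y|\leq4\delta R^2\leq\|\w\|^2/4$. Consequently
\[
\|\w\|^2\leq\tfrac{16}9R^2(\pi+1/K)^{1+t}\leq\tfrac{16}9R^2K^{-1-t}(1+K\pi)^2 .
\]
Since $(1+K\pi)^2(1-\pi)^K\leq\sup_{u\geq0}(1+u)^2e^{-u}=4/e$, this proves
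(\ref{pointwise}).
\end{proof}

\begin{theorem}\label{main}
For every system (\ref{lin}) and every $0\leq\nu\leq s$, the output of
Algorithm 2 satisfies
\[
\E\|\widehat\x-\xs\|^2\leq500\,\frac kK\,K^{-2\nu/(s+2)}
\min\{1,K^5\eta^k\}\,R_\nu^2 .
\]
\end{theorem}
\begin{proof}
Put $t=2\nu/(s+2)$ and $B=K^{-t}\min\{1,K^5\eta^k\}R_\nu^2$. Note that
$t\leq\min\{\nu,1\}$. The second branch uses new samples, so (\ref{anch2}) and
Lemma \ref{test} give
\[
\E\big[\|\widehat\x-\xs\|^21_{\mathcal P^c}\big]
\leq100K^{-t}R_\nu^2\,\PP(\mathcal P^c)\leq400B .
\]

In the first branch write $\widehat\x-\xs=\e'+\e''$. Here $\e'$ is the error
produced by the same row samples when $\z$ is replaced by $\z_\star$. The first
$K$ updates of $\e'$ are those of Algorithm 1 with $p=0$ and initial vectors
$(\x^0,\z_\star)$, and $\A^\dag\z_\star=\mbf0$. Apply (\ref{anch1}) with
exponent $t$ to these updates, and (\ref{oner}) with $\w=\mbf0$ to the
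remaining $k$. This gives
\[
\E\|\e'\|^2\leq(1+\sqrt2)^2\eta^kK^{-t}\|\e^0\|_{[t]}^2\leq6B .
\]
The vector $\e''$ starts at zero. Each of its $K+k\leq2k$ updates has the form
\[
\e''\leftarrow\beta\big(\e''-\A^\top\bS\bS^\top(\A\e''+\w)\big),\qquad0<\beta\leq1 .
\]
By (\ref{oner}), $\E[\|\e''\|^21_{\mathcal P}]\leq2k\,\E[\|\w\|^21_{\mathcal P}]$.
Lemma \ref{test} and $\E\|\w\|^2\leq\eta^kR_\nu^2$ now give
\[
\E\big[\|\e''\|^21_{\mathcal P}\big]
\leq2k\min\{16K^{-1-t},\eta^k\}R_\nu^2\leq32\frac kKB .
\]
Altogether, $\E\|\widehat\x-\xs\|^2\leq(400+12+64k/K)B\leq500(k/K)B$.
\end{proof}

\begin{remark}
The choice $K=\max\{2,\lceil\varepsilon k\rceil\}$ gives (\ref{new}) with
$C(\varepsilon)=500\varepsilon^{-2}$. If $K$ is of order $k/\log k$, the number
of samples of each kind is $(1+o(1))k$. The convergence factor per pair of
samples is then asymptotically at most $\eta$, and the uniform rate loses at
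most a factor of order $\log^2k$. For $L=\lambda_{\max}$, the number $\eta$ is
the factor in (\ref{old}).
\end{remark}

\subsection{Kaczmarz sampling}\label{kac}
As in REK, take $\bS=\|\A\|_\rmf\I_{:,i}/\|\A_{i,:}\|$ with probability
$\|\A_{i,:}\|^2/\|\A\|_\rmf^2$, and
$\bT=\|\A\|_\rmf\I_{:,j}/\|\A_{:,j}\|$ with probability
$\|\A_{:,j}\|^2/\|\A\|_\rmf^2$. Then $L=\|\A\|_\rmf^2$, and each sample reads
one row or one column. For example, let $\x^0=\mbf0$, $\z^0=\bb$, $K=k$ and
$s=1$, and write $\A^\dag\bb=\A^\top\bu$. The cases $\nu=1$ and $\nu=0$ of
Theorem \ref{main} give
\[
\E\|\widehat\x-\A^\dag\bb\|^2\leq500\min\left\{
\frac{\|\A\|_\rmf^2\|\bu\|^2}{k^{2/3}},\
k^5\Big(1-\frac{\sigma_{\min}^2(\A)}{\|\A\|_\rmf^2}\Big)^k\|\A^\dag\bb\|^2\right\}.
\]

\subsection{Uniform and Gaussian block sampling}
Let $\mbf G=\A\A^\top$. If $\bS=\sqrt{m/\ell}\,\I_{:,\mathcal I}$ for a uniform
$\ell$-element subset $\mathcal I\subseteq[m]$, then the inclusion
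probabilities of single indices and of pairs give
$\E[\bS\bS^\top\mbf G\bS\bS^\top]\preceq\mbf G+(m/\ell)\,{\rm diag}(\mbf G)$.
With the analogous $\bT$, we may take $L$ to be the smaller of
$\lambda_{\max}$ and
\[
\|\A\|^2+\ell^{-1}\max\big\{m\max_i\|\A_{i,:}\|^2,\ n\max_j\|\A_{:,j}\|^2\big\}.
\]
If $\bS$ and $\bT$ have $\ell$ columns and independent $N(0,1/\ell)$ entries,
then $\lambda_{\max}=\infty$ and (\ref{old}) does not apply. However,
$\E[\bS\bS^\top\mbf G\bS\bS^\top]=(1+1/\ell)\mbf G+\ell^{-1}{\rm tr}(\mbf G)\I$.
Theorem \ref{main} therefore holds with
$L=(1+1/\ell)\|\A\|^2+\|\A\|_\rmf^2/\ell$.

\section{Lower bounds}

In this section $L=\|\A\|_\rmf^2$, $\x^0=\mbf0$ and $\z^0=\bb$. For an
algorithm with output $\widehat\x$, define the worst-case error
\[
\mathcal E_s=\sup\frac{\E\|\widehat\x-\A^\dag\bb\|^2}{\|\A^\dag\bb\|_{[s]}^2},
\]
where the supremum is over systems of all sizes with $\A^\dag\bb\neq\mbf0$. We
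write $c_s$ for positive constants that depend only on $s$.

\subsection{Arbitrary row and column algorithms}

A \emph{$q$-query algorithm} is given $\bb$ and the norms of all rows and
columns of $\A$. It may read at most $q$ rows and columns in total, chosen
adaptively and at random. Its computation and memory are unrestricted. The
proof below uses a product prior on signs, as in Assouad's method; see
\cite{Tsy}.

\begin{theorem}\label{lower}
For $s\geq0$ and $q\geq1$, every $q$-query algorithm satisfies
\[
\mathcal E_s\geq c_s\,q^{-\min\{2s/(s+2),\,1\}} .
\]
\end{theorem}
\begin{proof}
{\it Step 1: a random system}. Let $N\geq1$ and $\ell\geq2$ be integers with
$N\ell\geq2q$. Put $n=N\ell+N$ and $\rho=1/(N\ell)$. Partition $[N\ell]$ into
sets $\mathcal J_1,\ldots,\mathcal J_N$ of size $\ell$. Draw independent
uniform signs $\omega_j$, $j\in[N\ell]$. For a large integer $M$, the matrix
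$\A$ consists of the following rows.
\begin{itemize}
\item For each $i\in[N]$ there are $M$ random rows
\[
\frac1{\sqrt{NM}}\Big(\frac1{\sqrt\ell}\sum_{j\in\mathcal J_i}\xi_j\I_{:,j}
+\I_{:,N\ell+i}\Big)^\top .
\]
Given $\omega$, all the signs $\xi_j$ in all these rows are independent, and
$\xi_j$ has mean $\omega_j/\sqrt\ell$.
\item There are $n$ rows forming a diagonal matrix. Its first $N\ell$ entries
are $\sqrt{\rho/\ell}$, and its last $N$ entries are $\sqrt\rho$.
\item The last row is $\bv^\top$, where $\bv$ is the unit vector
$\sqrt\rho\sum_{j\leq N\ell}\I_{:,j}$.
\end{itemize}
Let $\bb$ be one in the last row and zero elsewhere, so that $\A^\top\bb=\bv$.
The vector $\bb$ and all row and column norms are deterministic. Moreover
$\|\A\|_\rmf^2=3+2/\ell\leq4$ and $\A^\top\A\succeq(\rho/\ell)\I$.

By the law of large numbers, $\A^\top\A-\bH\to\mbf0$ in probability as
$M\to\infty$, where now
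\[
\bH=\rho\I+\frac1N\sum_{i=1}^N\bc_i\bc_i^\top+\bv\bv^\top,\qquad
\bc_i=\frac1\ell\sum_{j\in\mathcal J_i}\omega_j\I_{:,j}+\I_{:,N\ell+i}.
\]
Here the variance of the signs contributes $\rho(1-1/\ell)$ to each of the
first $N\ell$ diagonal entries. Put $\x_\omega=\bH^{-1}\bv$. The spectrum of
$\A^\top\A$ lies in $[\rho/\ell,4]$, so bounded convergence gives
\begin{equation}\label{limit}
\|\A^\dag\bb-\x_\omega\|_\E\to0,\qquad
\limsup_{M\to\infty}\E\|\A^\dag\bb\|_{[s]}^2\leq4^s\,\E\|\bH^{-s/2}\x_\omega\|^2 .
\end{equation}

{\it Step 2: what the queries reveal}. By conditioning on its internal
randomness, we may assume that the algorithm is deterministic. The likelihood
of any possible record of queries and answers is the product of
$(1+\omega_j\xi_j/\sqrt\ell)/2$ over the revealed signs. Hence the $\omega_j$
remain independent given the record. Their conditional means $\mu_j$ depend
only on the signs revealed in column $j$, and initially $\mu_j=0$.

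A column query changes at most one $\mu_j$, so it increases $\sum_j\mu_j^2$ by
at most one. A row query reveals at most $\ell$ new signs. Put
$h=1/\sqrt\ell$. Given the current record, a new sign in column $j$ equals
$\xi\in\{\pm1\}$ with probability $(1+h\mu_j\xi)/2$, and it changes $\mu_j$ to
$\mu_j'=(\mu_j+h\xi)/(1+h\mu_j\xi)$. The conditional mean of $\mu_j'$ is
$\mu_j$, and its conditional variance is
\[
\frac{h^2(1-\mu_j^2)^2}{1-h^2\mu_j^2}\leq\frac1\ell .
\]
So a row query also increases $\sum_j\mu_j^2$ by at most one in expectation.
After all the queries,
\begin{equation}\label{post}
\E\sum_{j=1}^{N\ell}(1-\mu_j^2)\geq N\ell-q\geq\frac{N\ell}2 .
\end{equation}
Let $\omega'$ be a conditionally independent copy of $\omega$ given the final
record. A conditional mean minimizes the mean square error, so
\begin{equation}\label{bayes}
\E\|\widehat\x-\x_\omega\|^2\geq\tfrac12\E\|\x_\omega-\x_{\omega'}\|^2 .
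\end{equation}

{\it Step 3: the limiting solution}. Define $\bth\in\R^N$, $\kappa$ and $\bu$ by
\[
\theta_i=\bc_i^\top\bv=\frac{\sqrt\rho}\ell\sum_{j\in\mathcal J_i}\omega_j,\qquad
\kappa=1+\frac2\ell,\qquad\bu=\frac1\kappa\sum_{i=1}^N\theta_i\bc_i .
\]
Then $\|\bth\|^2\leq1/\ell\leq1/2$ and $\E\|\bth\|^2=\ell^{-2}$. The $\bc_i$
are orthogonal and have squared norm $1+1/\ell$. Therefore
\begin{equation}\label{twod}
\bH\bv=(1+\rho)\bv+\frac\kappa N\bu,\qquad
\bH\bu=\frac{\|\bth\|^2}\kappa\bv+\frac\kappa N\bu,\qquad
\x_\omega=\frac{\bv-\bu}{1+\rho-\|\bth\|^2/\kappa}.
\end{equation}
The last $N$ coordinates of $-\x_\omega$ form the vector $\bth/(D-\|\bth\|^2)$,
where $D=\kappa(1+\rho)\leq3$. This vector is the gradient of
$-\frac12\log(D-\|\bth\|^2)$, whose Hessian is at least $\I/3$ on the ball
$\|\bth\|^2<D$. Thus $\|\x_\omega-\x_{\omega'}\|\geq\|\bth-\bth'\|/3$, where
$\bth'$ corresponds to $\omega'$. Conditional independence of the signs,
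(\ref{post}) and (\ref{bayes}) give
\begin{equation}\label{risk}
\E\|\widehat\x-\x_\omega\|^2\geq\frac1{18}\E\|\bth-\bth'\|^2
=\frac\rho{9\ell^2}\E\sum_j(1-\mu_j^2)\geq\frac1{18\ell^2}.
\end{equation}

{\it Step 4: the case $s\leq2$}. Since
$\|\bu\|^2\leq\|\bth\|^2/\kappa=\bu^\top\bv$, we have $\|\bu\|\leq\|\bth\|$ and
$\|\bv-\bu\|\leq1$. The denominator in (\ref{twod}) is at least $1/2$, so
$\|\bH^{-1}\bv\|=\|\x_\omega\|\leq2$. The second identity in (\ref{twod}) gives
\[
\|\bH^{-1}\bu\|=\frac N\kappa\Big\|\bu-\frac{\|\bth\|^2}\kappa\x_\omega\Big\|
\leq3N\|\bth\|.
\]
Apply H\"older's inequality
$\|\bH^{-s/2}\y\|\leq\|\y\|^{1-s/2}\|\bH^{-1}\y\|^{s/2}$ to $\bv$ and to $\bu$
separately. This gives $\|\bH^{-s/2}\x_\omega\|\leq4+6N^{s/2}\|\bth\|$. Now
choose
\[
N=\lceil(2q)^{2/(s+2)}\rceil,\qquad\ell=\lceil N^{s/2}\rceil+1 .
\]
Then $N\ell\geq2q$, $\ell^2\leq72q^{2s/(s+2)}$ and
$\|\bH^{-s/2}\x_\omega\|_\E\leq10$. Averaging the definition of
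$\mathcal E_s$ over the random system gives
$\E\|\widehat\x-\A^\dag\bb\|^2\leq\mathcal E_s\,\E\|\A^\dag\bb\|_{[s]}^2$. Let
$M\to\infty$ and use (\ref{limit}) and (\ref{risk}). We obtain
\[
\mathcal E_s\geq\frac1{1800\cdot4^s\ell^2}\geq c_s\,q^{-2s/(s+2)}.
\]

{\it Step 5: the case $s>2$}. Take $N=1$ and $\ell=2q$, and delete the row
$\bv^\top$. Let $\bb$ equal $M^{-1/2}$ on the random rows and zero elsewhere.
Then $\A^\top\bb$ is bounded and tends to $\bc_1$ in probability. So
(\ref{limit}) holds with $\bH=\rho\I+\bc_1\bc_1^\top$ and
$\x_\omega=\bc_1/\kappa$. This vector is an eigenvector of $\bH$ with
eigenvalue $\kappa\geq1$, and hence $\|\bH^{-s/2}\x_\omega\|\leq1$. Step 2 is
unchanged, and it gives
\[
\E\|\widehat\x-\x_\omega\|^2\geq\frac1{\kappa^2\ell^2}\E\sum_j(1-\mu_j^2)
\geq\frac1{16q}.
\]
Letting $M\to\infty$ as before yields $\mathcal E_s\geq4^{-s}/(16q)$.
\end{proof}

\begin{remark}
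Use the sampling of Section \ref{kac}, with parameter $\min\{s,2\}$ and
$K=k=\lfloor q/5\rfloor\geq2$. Then Algorithm 2 is a $q$-query algorithm. By
Theorems \ref{main} and \ref{lower}, the smallest possible $\mathcal E_s$ is of
exact order $q^{-\min\{2s/(s+2),1\}}$ for every $s>0$. Comparison with Remark
\ref{cons} shows that inconsistent systems are strictly harder than consistent
ones for $0<s<2$.

Theorem \ref{loss} is also optimal in order. Indeed, the systems used above for
$s=0$ have $N=2q$ and $\ell=2$, so they satisfy
$\|\A(\widehat\x-\A^\dag\bb)\|^2\geq\|\widehat\x-\A^\dag\bb\|^2/(8q)$.
\end{remark}

\subsection{The extended algorithm without anchoring}

Consider (\ref{ebrsi}) with the sampling of Section \ref{kac}. The stepsizes
allowed in \cite{DS} are $\alpha_{\rm r}=2a/\|\A\|_\rmf^2$ and
$\alpha_{\rm c}=2c/\|\A\|_\rmf^2$ with $a,c\in(0,1)$. REK is the case
$a=c=1/2$.

\begin{theorem}\label{stall}
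For all $s>0$, $k\geq1$ and $a,c\in(0,1)$, the $k$th iterate of (\ref{ebrsi})
has
\[
\mathcal E_s\geq c_s\max\big\{\min\{a,c\},\ k^{-s/(s+1)}\big\}.
\]
\end{theorem}
\begin{proof}
Put $\gamma=\min\{a,c\}$, $J=2\lceil1/\gamma\rceil\leq4/\gamma$, and
\[
\varphi_j(a,c)=\sum_{i=1}^ja(1-a)^{j-i}\big(1-(1-c)^i\big).
\]
Bernoulli's inequality gives $\varphi_j(a,c)\leq j\min\{a,c\}$. Keeping only
the terms with $i>J/2$ gives $\varphi_J(a,c)\geq(1-e^{-1})^2>1/3$.

First take $\A={\rm diag}(\sigma,\sqrt{2-\sigma^2})$ and
$\bb=(\sigma,0)^\top$, where $\sigma^2=\min\{1,1/(2k\gamma)\}$. Then
$\A^\dag\bb=(1,0)^\top$. Taking expectations in (\ref{ebrsi}) shows that the
first entry of $\E\x^k$ is $\varphi_k(a\sigma^2,c\sigma^2)\leq1/2$. Thus
$\mathcal E_s\geq\frac14(\sigma^2/2)^s$. This proves the theorem if
$\gamma\leq k^{-s/(s+1)}$ or $k\gamma<4$. It remains to prove that
$\mathcal E_s\geq c_s\gamma$ when $k\gamma\geq4$. In this case $J\leq k$.

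Take $\bb=m^{-1/2}(1,\ldots,1)^\top\in\R^m$ and $\A=[\,\bb,\ m^{-1/2}\I\,]$,
with columns numbered $0,\ldots,m$. Then $\|\A\|_\rmf^2=2$, and
$\A^\dag\bb=(m,1,\ldots,1)^\top/(m+1)$ is an eigenvector of $\A^\top\A$ with
eigenvalue $1+1/m$. Hence $\|\A^\dag\bb\|_{[s]}^2\leq2^s$. We let $m\to\infty$
with $k$ fixed, so that $\|\A^\dag\bb-\I_{:,0}\|\to0$.

Column $0$ is chosen with probability $1/2$. Let $N_j$ be the number of times
it is chosen in the first $j$ steps, and put $\zeta_j=(1-2c)^{N_j}$, with
$0^0=1$. Then $\E\zeta_j=(1-c)^j$. Every column step is a nonexpansive linear
map. Column $0$ multiplies $\bb$ by $1-2c$, and any other column moves $\bb$ by
at most $2/\sqrt m$. Therefore $\|\z^j-\zeta_j\bb\|\leq2j/\sqrt m$. The entries
$z_i^j$ for which column $i$ has not been chosen are all equal, and there are
at least $m-k$ of them. They thus satisfy $\sqrt m\,z_i^j=\zeta_j+o(1)$,
uniformly in the samples.

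Let $\mathcal G$ be the event that the $k$ chosen row indices are distinct and
differ from all chosen column indices. Its probability tends to one. On
$\mathcal G$, the $j$th row step adds the same number
\[
\Delta_j=a(1-\zeta_j-x_0^{j-1})+o(1)
\]
to the coordinate $x_0$ and to one other coordinate, which no other step
changes. It follows that $\E[x_0^J1_{\mathcal G}]\to\varphi_J(a,c)>1/3$. Also,
on $\mathcal G$,
\[
\|\x^k-\I_{:,0}\|^2\geq\sum_{j=1}^J\Delta_j^2\geq\frac{(x_0^J)^2}J .
\]
Hence $\liminf_{m\to\infty}\E\|\x^k-\A^\dag\bb\|^2\geq1/(9J)\geq\gamma/36$, and
$\mathcal E_s\geq2^{-s}\gamma/36$.
\end{proof}

\section{Concluding remarks}

Anchoring and a residual test add to the linear convergence theorem of
\cite{DS} an error bound that is uniform over all dimensions, condition numbers
and residuals. This bound is optimal among algorithms that read rows and
columns, and the original iteration does not satisfy it. The gain is in the
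range of $k$ where the linear estimates are not yet informative. The
exponential factor itself is not accelerated, so momentum methods such as that
of \cite{XQH} can be faster once the whole matrix can be read many times. The
order $s$ is an input to our algorithms, and we have not studied its adaptive
choice. We have not optimized the constants or the factor $K^5$, and we report
no numerical experiments.

\end{document}
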